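\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{^\intercal}
\newcommand{\Ot}{\widetilde O}
\newcommand{\vv}{\mathbf}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title{Multiscale Neural Risk Limiting Dispatch in Power Networks:\\ Nearly Linear Size and Optimality Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural risk limiting dispatch (RLD) trains a neural network (NN) to schedule generation under uncertainty. Its existing guarantee compares the trained NN with the best NN in the same class, and leaves open how large an NN must be to dispatch a large grid well. This paper shows that nearly linear size and polylogarithmic depth suffice. For every DC power network with $m$ lines, we construct a ReLU NN of size $\Ot(m/\varepsilon^2)$ and depth $\Ot(1/\varepsilon^2)$ that solves real-time dispatch for every demand and meets all line limits exactly. A stack of $1/\varepsilon^2$ such blocks solves network RLD for every demand distribution. The error is at most $\varepsilon$ times the installed generation and line capacity, valued at real-time costs. No assumption is made on topology, congestion, or the size of forecast errors. Evaluating these NNs gives, to our knowledge, the first nearly linear time approximation algorithms for both problems on general meshed networks. With a trainable scenario layer, the NN approaches the best of \emph{all} decision rules at the rate $M^{-1/4}$ in the sample size $M$, up to logarithms, whenever demand is linear in the features with arbitrarily distributed random coefficients. We also prove that this exponent is optimal, that local architectures fail even on a ring, and that exact dispatch is P-hard.
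\end{abstract}

\begin{IEEEkeywords}
Risk limiting dispatch, DC optimal power flow, deep learning, nearly linear time algorithms, generalization performance guarantee.
\end{IEEEkeywords}

\section{Introduction}

Wind and solar generation force system operators to buy energy before net demand is known. Risk limiting dispatch (RLD) weighs this purchase against the expected cost of correcting it in real time \cite{varaiya}. With transmission constraints, the correction is a DC optimal power flow problem. Zhang et al.\ \cite{zhang} analyzed the resulting network RLD problem for small forecast errors.

Chen and Qin \cite{chenqin} asked for provably near-optimal methods at practical uncertainty levels and proposed neural RLD, in which a neural network (NN) is trained directly on the dispatch cost. Their guarantee concerns the estimation error, that is, the gap to the best NN in the chosen class. Whether that class contains a good decision rule is not addressed. They size their NNs by appealing to the critical regions of a parametric linear program, whose number can be exponential. Each of their training steps also requires solving linear programs. The same issue arises for other learned dispatch models \cite{deepopf,e2elr}: \emph{can an NN that is about as small as the grid, and much faster than an optimization solver, be near-optimal on every grid?}

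The obstacle is the combination of hard line limits with Kirchhoff's voltage law. We show below that the right output of a generator can depend on demand at the far side of the grid, even when a few percent of suboptimality is tolerated. Methods that exchange information only along lines then need a number of rounds proportional to the number of buses.

Our starting point is a feature of the formulation in \cite{chenqin}. Every bus can be balanced in real time at a finite cost, so the line limits are the only hard constraints. In terms of voltage angles, they say exactly that the angle profile is a Lipschitz function on a weighted graph. Lipschitz functions on any graph have a sparse, well-conditioned multiscale representation, and we build the NN on it.

\subsection{Contributions and paper organization}

We call the resulting architecture \emph{multiscale neural RLD}. The results are as follows.
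\begin{enumerate}
\item We construct a ReLU NN of nearly linear size and polylogarithmic depth that returns exactly feasible angles and near-optimal nodal prices for real-time dispatch, on every network and for every input (Theorem~\ref{thm_rt}). Stacking it solves network RLD for every demand distribution (Theorem~\ref{thm_da}). The weights are computable in nearly linear time.
\item We prove a generalization guarantee against the best of all decision rules (Theorem~\ref{thm_gen}). The required sample size is polynomial for a nonparametric family of demand models that contains the one simulated in \cite{chenqin}.
\item We establish three limits. Long-range connections are necessary, exact dispatch is P-hard, and the exponent of our learning rate cannot be improved.
\end{enumerate}

Section~\ref{sec_lit} discusses earlier work. Section~\ref{sec_model} states the problem, and Section~\ref{sec_main} presents the architecture and its guarantees. Section~\ref{sec_case} studies the three limiting cases, and Section~\ref{sec_con} concludes. Proofs are in the appendices.

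\subsection{Other related literature}\label{sec_lit}

\subsubsection{Neural representations of optimal decisions}
Known size bounds for NNs that represent parametric optimizers depend on the number of critical regions \cite{karg}, on Lipschitz approximation estimates \cite{liyou}, or on the conditioning of an unrolled solver \cite{lupu}. Exact NNs of polynomial size exist for maximum flow \cite{hertrich} and for matching \cite{virtual}. None of these results gives nearly linear size or polylogarithmic depth for DC networks.

\subsubsection{Fast algorithms}
Sampling methods solve two-stage problems in polynomial time by solving one recourse problem per sample \cite{shmoys,nemirovski}. Our outer iteration is the stochastic approximation method of \cite{nemirovski}. For the recourse problem, general linear programming takes matrix multiplication time \cite{cls}. This improves to $\Ot(m^{3/2})$ with planar-size separators \cite{separable} and to nearly linear time at small treewidth \cite{treewidth}. These solvers depend only logarithmically on the accuracy, whereas ours depends on it polynomially. Fast minimum cost flow algorithms \cite{mcf} do not apply directly, because they handle only one of Kirchhoff's two laws.

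\subsubsection{Preconditioning for transshipment}
The multiscale representation in Proposition~\ref{prop_basis} is the dual form of $\ell_1$ oblivious routing, developed for transshipment and shortest paths \cite{sherman,li,rozhon}. We do not claim it as new, and include a short proof based on the random shifts of \cite{mpx}. Combining such a representation with exponential weights is also known \cite{sherman,zuzic}. Those works optimize a linear function over Lipschitz potentials. What we add is the connection to DC dispatch, a joint iteration that handles its nonlinear imbalance cost and produces nodal prices, and an exact realization by ReLU units.

\subsubsection{Learned scenarios}
Training a forecast through an optimization layer is proposed in \cite{donti}, and learning a few scenarios from features in \cite{islip}. Our analysis of the scenario layer adapts the sampling argument that Barron used for regression \cite{barron}.

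\section{Problem Formulation}\label{sec_model}

\subsection{Classic network risk limiting dispatch}

Consider a connected network with $N\ge2$ buses and $m$ lines, where parallel lines are allowed. Line $e=(i,j)$ has susceptance $b_e>0$ and finite rating $c_e>0$. Angles $\bm\theta$ produce the injections $(\vv B\bm\theta)_i=\sum_{e=(i,j)}b_e(\theta_i-\theta_j)$.

The operator buys $\vv u\in\mathcal U:=\prod_n[0,\bar u_n]$ day ahead at unit costs $\bm\alpha$. It then observes the net demand $\vv d\sim\mathcal D$, which has a finite mean, and makes adjustments $\vv g$ at unit costs $\bm\beta$. We assume $0\le\alpha_n\le\beta_n$ and $\beta_n>0$. Network RLD minimizes over $\mathcal U$ the expected cost
\begin{equation}\label{eq_rld}
J_{\mathcal D}(\vv u)=\E\,\ell(\vv u,\vv d),\quad \ell(\vv u,\vv d)=\bm\alpha\tr\vv u+Q(\vv u,\vv d),
\end{equation}
where the real-time cost is
\begin{align}
Q(\vv u,\vv d)=\min_{\vv g,\bm\theta}\ \ &\bm\beta\tr(\vv g)_+\label{eq_Q}\\
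\text{s.t.}\ \ &\vv u+\vv g-\vv d=\vv B\bm\theta,\notag\\
&|b_e(\theta_i-\theta_j)|\le c_e\quad\forall e=(i,j).\notag
\end{align}
This is the model of \cite{chenqin} with day-ahead production limits added.

Let $\gamma_e=c_e/b_e$ be the angle limit of line $e$. Let $\vv A$ be the $2m\times N$ matrix for which $\vv A\bm\theta$ lists the numbers $\pm(\theta_i-\theta_j)/\gamma_e$. With $\Theta=\{\bm\theta:\vv A\bm\theta\le\vv 1\}$, eliminating $\vv g$ gives
\begin{equation}\label{eq_Q2}
Q(\vv u,\vv d)=\min_{\bm\theta\in\Theta}\bm\beta\tr(\vv d-\vv u+\vv B\bm\theta)_+.
\end{equation}
Thus $Q$ is convex and nonincreasing in $\vv u$. It changes by at most $\bm\beta\tr|\vv a|$ when $\vv d-\vv u$ changes by $\vv a$. Define the concave function $q(\bm\lambda)=\min_{\bm\theta\in\Theta}\bm\lambda\tr\vv B\bm\theta\le0$. All nodal prices $\vv 0\le\bm\lambda\le\bm\beta$ satisfy the weak duality bound
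\begin{equation}\label{eq_weak}
Q(\vv u,\vv d)\ge\bm\lambda\tr(\vv d-\vv u)+q(\bm\lambda).
\end{equation}
If $\bar c_n$ denotes the total rating of the lines at bus $n$, then
\begin{equation}\label{eq_inj}
\vv A\bm\theta\le t\vv 1\quad\Longrightarrow\quad|\vv B\bm\theta|\le t\,\bar{\vv c}.
\end{equation}
We measure errors against the generation and line capacities, valued at real-time costs:
\[
U=\bm\beta\tr\bar{\vv u},\qquad \Gamma=\bm\beta\tr\bar{\vv c}.
\]

\begin{remark}[Relative error]\label{rem_scale}
Taking $\bm\lambda=\alpha_{\min}\vv 1$ in \eqref{eq_weak} shows that the optimal cost $J^\star$ is at least $\alpha_{\min}\E\sum_nd_n$. When this is positive,
\[
\frac{U+\Gamma}{J^\star}\le\frac{\beta_{\max}}{\alpha_{\min}}\cdot\frac{\sum_n\bar u_n+2\sum_ec_e}{\E\sum_nd_n}.
\]
The right side is a price ratio times the installed capacity per unit of load. On any family of grids where these stay bounded, an error of $\varepsilon(U+\Gamma)$ is a relative error of $O(\varepsilon)$, uniformly in $N$.
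\end{remark}

\subsection{Data-driven risk limiting dispatch}

In the data-driven problem, the operator sees features $\vv x\in\mathbb R^p$ day ahead. The conditional law $\mathcal D(\vv x)$ of demand is unknown, and $M$ historical pairs $(\vv x,\vv d)$ are available. A decision rule $\vv h:\mathbb R^p\to\mathcal U$ has cost $L(\vv h)=\E\,\ell(\vv h(\vv x),\vv d)$. Its excess cost is
\begin{equation}\label{eq_excess}
\Delta L(\vv h)=L(\vv h)-\E_{\vv x}\min_{\vv u\in\mathcal U}J_{\mathcal D(\vv x)}(\vv u).
\end{equation}
The benchmark is an operator who knows every $\mathcal D(\vv x)$ and solves \eqref{eq_rld} exactly. No rule in any hypothesis class does better.

\section{Multiscale Neural Risk Limiting Dispatch}\label{sec_main}

An NN is a feedforward ReLU network with biases, skip connections, and affine outputs. Its \emph{size} counts neurons and nonzero weights, and its \emph{depth} counts layers. Running times count arithmetic operations. The notation $\Ot$ hides absolute constants and fixed powers of $\Lambda+\log(1/\varepsilon)$, where
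\[
\Lambda=\lceil\log_2(2m\gamma_{\max}/\gamma_{\min})\rceil .
\]
We write $\clip_{[a,b]}(t)=a+(t-a)_+-(t-b)_+$ and apply it entrywise to vectors.

\subsection{Neural network for real-time dispatch}

The first ingredient is a change of variables under which $\Theta$ is close to a cube.

\begin{proposition}[Multiscale representation]\label{prop_basis}
Let $\kappa=1728\Lambda^2$. In expected time $\Ot(m)$ one can compute a matrix $\vv R\in\mathbb R^{N\times r}$, with $O(N\Lambda^3)$ columns and nonzero entries, such that:
\begin{enumerate}
\item[(i)] every $\bm\theta\in\Theta$ equals $\vv R\vv y+t\vv 1$ for some $\vv y\in[-1,1]^r$ and $t\in\mathbb R$;
\item[(ii)] every $\vv y\in[-1,1]^r$ satisfies $\|\vv A\vv R\vv y\|_\infty\le\kappa$.
\end{enumerate}
\end{proposition}

\emph{Proof}: See Appendix~\ref{app_basis}.

Each column of $\vv R$ is a smooth bump over a region of the grid, and regions occur at all distance scales. Multiplication by $\vv R\tr$ pools information over regions, and multiplication by $\vv R$ returns it to the buses.

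For $\varepsilon\in(0,1)$, set
\[
\zeta=\frac\varepsilon4,\qquad\eta=\frac{\zeta}{8\kappa^2},\qquad\tau=\frac{\zeta\Gamma}{2r}.
\]
Let $V$ be the least positive integer with $2^V>8m\kappa(V+2)/\zeta$, and let $K=\lceil(V+1)/(\zeta\eta)\rceil$. In place of an exponential penalty we use the ReLU sum
\[
\psi(v)=\sum_{i=0}^V2^i(v-i)_+.
\]
Algorithm~\ref{alg_rt} describes the forward pass. Accumulated imbalances $\vv w$ set nodal prices, accumulated overloads $\vv v$ set line prices, and the angles respond to both at all scales at once.

\begin{algorithm}
\caption{Real-time block}\label{alg_rt}
\KwIn{Shortfall $\vv z=\vv d-\vv u$}
$\vv w\gets\vv 0\in\mathbb R^N$, $\vv v\gets\vv 0\in\mathbb R^{2m}$\;
\For{$k=1,\dots,K$}{
$\lambda^k_n\gets\beta_n\clip_{[0,1]}\big(\eta(w_n+z_n)/\bar c_n\big)$ for all $n$\;
$\nu^k_j\gets\frac{\Gamma}{2m}\psi(v_j)$ for all $j$\;
$\vv y^k\gets-\clip_{[-1,1]}\big(\vv R\tr(\vv B\bm\lambda^k+\vv A\tr\bm\nu^k)/\tau\big)$\;
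$\bm\theta^k\gets\vv R\vv y^k$\;
$\vv w\gets\vv w+\vv z+\vv B\bm\theta^k$\;
$\vv v\gets\vv v+\eta(\vv A\bm\theta^k-\vv 1)$\;
}
\KwOut{$\widehat{\bm\theta}=\frac{1}{(1+\zeta)K}\sum_k\bm\theta^k$ and $\widehat{\bm\lambda}=\frac1K\sum_k\bm\lambda^k$}
\end{algorithm}

\begin{theorem}[Real-time dispatch]\label{thm_rt}
For every network and every $\varepsilon\in(0,1)$, Algorithm~\ref{alg_rt} is an NN of size $\Ot(m/\varepsilon^2)$ and depth $\Ot(1/\varepsilon^2)$. It can be constructed in expected time $\Ot(m/\varepsilon^2)$. For every input $\vv z\in\mathbb R^N$, its outputs satisfy $\widehat{\bm\theta}\in\Theta$, $\vv 0\le\widehat{\bm\lambda}\le\bm\beta$, and
\begin{equation}\label{eq_gap}
\bm\beta\tr(\vv z+\vv B\widehat{\bm\theta})_+\le\widehat{\bm\lambda}\tr\vv z+q(\widehat{\bm\lambda})+\varepsilon\Gamma.
\end{equation}
\end{theorem}

\emph{Proof}: See Appendix~\ref{app_rt}.

With $\widehat{\vv g}=\vv z+\vv B\widehat{\bm\theta}$, all constraints of \eqref{eq_Q} hold exactly. By \eqref{eq_weak}, the cost is within $\varepsilon\Gamma$ of optimal. Applying \eqref{eq_weak} at any other decision $\vv u'$ also gives
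\begin{equation}\label{eq_sub}
\ell(\vv u,\vv d)-\ell(\vv u',\vv d)\le(\bm\alpha-\widehat{\bm\lambda})\tr(\vv u-\vv u')+\varepsilon\Gamma.
\end{equation}
Hence the block supplies an approximate subgradient of the RLD loss without solving a linear program.

\subsection{Neural network for day-ahead dispatch}

The day-ahead NN takes scenarios $\vv d^1,\dots,\vv d^S$ as input and starts from $\vv u^1=\vv 0$. For each $s$, it runs a real-time block on $\vv d^s-\vv u^s$, obtains prices $\widehat{\bm\lambda}^s$, and sets
\begin{equation}\label{eq_outer}
u^{s+1}_n=\clip_{[0,\bar u_n]}\Big(u_n^s-\frac{\bar u_n}{\beta_n\sqrt S}\big(\alpha_n-\widehat\lambda^s_n\big)\Big).
\end{equation}
Its output is $\vv F(\vv d^1,\dots,\vv d^S)=\frac1S\sum_{s=1}^S\vv u^s\in\mathcal U$.

\begin{theorem}[Network RLD]\label{thm_da}
The NN $\vv F$ has size $\Ot(Sm/\varepsilon^2)$ and depth $\Ot(S/\varepsilon^2)$. For every $\mathcal D$ with finite mean and independent $\vv d^1,\dots,\vv d^S\sim\mathcal D$,
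\[
\E\,J_{\mathcal D}\big(\vv F(\vv d^1,\dots,\vv d^S)\big)-\min_{\mathcal U}J_{\mathcal D}\le\frac{U}{\sqrt S}+\varepsilon\Gamma.
\]
In particular, network RLD can be solved to expected error $\varepsilon(U+\Gamma)$ in expected time $\Ot(m/\varepsilon^4)$, using $\lceil\varepsilon^{-2}\rceil$ scenarios.
\end{theorem}

\emph{Proof}: See Appendix~\ref{app_da}.

The weights do not depend on $\mathcal D$. Taking $\mathcal D$ to be a point mass shows that the same NN solves deterministic dispatch to this accuracy for every load vector. The number of critical regions plays no role.

\begin{remark}[Unused capacity]
Suppose the flows of some optimal solution almost surely respect smaller positive ratings $c'_e\le c_e$. Using $c'_e$ leaves the optimal cost unchanged and can only overstate the cost of other decisions. The NN and $\Gamma$ may then be built from $c'_e$.
\end{remark}

\subsection{Generalization performance guarantee}

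To use features, we place trainable \emph{scenario heads} in front of $\vv F$. Let $\mathcal G$ be a finite set of measurable maps $\mathbb R^p\to\mathbb R^N$, such as linear layers or small NNs with finite-precision weights. The hypothesis class is
\[
\mathcal H=\big\{\vv x\mapsto\vv F(\vv G_1(\vv x),\dots,\vv G_S(\vv x)):\vv G_s\in\mathcal G\big\}.
\]
As in \cite{chenqin}, let $\widehat{\vv h}$ minimize the average RLD loss on the training set over $\mathcal H$.

A single head need not forecast well. What matters is whether some mixture of heads reproduces the conditional law of demand. For a distribution $\pi$ on $\mathcal G$, let $\mathcal D_\pi(\vv x)$ be the law of $\vv G(\vv x)$ with $\vv G\sim\pi$. Define
\[
\mu=\inf_\pi\ \E_{\vv x}\,\mathcal W\big(\mathcal D(\vv x),\mathcal D_\pi(\vv x)\big),
\]
where $\mathcal W$ is the infimum of $\E\,\bm\beta\tr|\vv d-\vv d'|$ over couplings of the two laws. We use two assumptions.
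\begin{itemize}
\item \textbf{A1}: The training pairs are independent copies of $(\vv x,\vv d)$, and $\E\|\vv d\|_1<\infty$.
\item \textbf{A2} (for Corollary~\ref{cor_lin} only): $\vv d=\vv W\vv x$ for an unobserved random matrix $\vv W$ independent of $\vv x$. For known $\sigma,X>0$, all entries satisfy $\E W_{nk}^2\le\sigma^2$, and $\E\|\vv x\|_1\le X$.
\end{itemize}
Under \textbf{A2}, the entries of $\vv W$ may be dependent, multimodal, and heavy-tailed. The data generator of \cite{chenqin} is the case $\vv W=\bm\Omega\operatorname{diag}(\vv 1+0.15\bm\omega)$ with Gaussian $\bm\omega$.

\begin{theorem}[Excess cost over the true optimum]\label{thm_gen}
Under \textbf{A1}, with probability at least $1-\delta$,
\[
\Delta L(\widehat{\vv h})\le2\mu+\varepsilon\Gamma+\frac U{\sqrt S}+U\sqrt{\frac{2S\ln|\mathcal G|+2\ln(2/\delta)}{M}}.
\]
\end{theorem}

\begin{corollary}[Random coefficients]\label{cor_lin}
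Assume \textbf{A1} and \textbf{A2}. Let $\mathcal G$ consist of the linear maps with entries in $\{j\sigma/M:j\in\mathbb Z,|j|\le M^2\}$. Put $P=Np\ln(2M^2+1)$ and $S=\lceil\sqrt{M/P}\rceil$. With probability at least $1-\delta$,
\begin{align*}
\Delta L(\widehat{\vv h})\le{}&3U\Big(\frac PM\Big)^{1/4}+U\sqrt{\frac{2\ln(2/\delta)}M}\\
&+\frac{2\sigma X\|\bm\beta\|_1}{M}+\varepsilon\Gamma.
\end{align*}
\end{corollary}

\emph{Proof}: Appendix~\ref{app_gen} proves both statements.

The exponent does not deteriorate with the number of buses or features. The size and depth of the real-time blocks do not enter the estimation term, so decreasing $\varepsilon$ requires no additional data.

\section{Case Study}\label{sec_case}

This section gives three explicit families that delimit the guarantees above. They are analyzed mathematically in Appendix~\ref{app_case}.

\subsection{Locality}

Let the features be the demand itself. Call a rule \emph{$T$-local} if each $u_n$ depends only on the demands within $T$ hops of bus $n$. The rule may otherwise be arbitrary and tailored to the network. Graph NNs and distributed algorithms with $T$ rounds of communication along lines are $T$-local.

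\begin{proposition}[Local rules fail]\label{prop_ring}
Let $N$ be a multiple of six. There is a ring with $N$ buses, unit susceptances and ratings, $\bm\alpha=\vv 1$, and $\bm\beta=2\cdot\vv 1$, together with three equally likely demand profiles, on which every $T$-local rule with $T\le N/32-3$ has excess cost at least $N/36$. This equals $\Gamma/144$ and is at least $1/26$ of the optimal cost.
\end{proposition}

On this family $U\le\Gamma$, so multiscale NNs of polylogarithmic depth reach any fixed relative error. Message passing along lines needs depth $\Omega(N)$ to get below $3.8\%$.

\subsection{Exactness}

\begin{proposition}[Exact dispatch is P-hard]\label{prop_hard}
Deciding whether $Q(\vv 0,\vv d)=0$ is P-hard under logarithmic-space reductions, even with unit susceptances and ratings in $\{1,2\}$.
\end{proposition}

Unless $\mathrm{NC}=\mathrm P$, no algorithm with polynomial work and polylogarithmic depth approximates $Q$ within any finite multiplicative factor. Some additive error, as in Theorem~\ref{thm_rt}, is therefore unavoidable for such algorithms.

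\subsection{Sample size}

\begin{proposition}[Optimal exponent]\label{prop_lower}
Consider one bus with $\alpha=1$, $\beta=2$, and $\bar u=1$, so that $Q(u,d)=2(d-u)_+$. For every $M\ge2$ there is $p=O(\log M)$ such that every learning method has
\[
\E\,\Delta L(\widehat h)\ge\frac{M^{-1/4}}{50p}
\]
on some distribution satisfying \textbf{A1} and \textbf{A2} with $\sigma=X=p$.
\end{proposition}

Thus no bound with a prefactor polynomial in $N$, $p$, $\sigma$, and $X$ can have an exponent larger than $1/4$. In particular, an $M^{-1/2}$ rate within a fixed hypothesis class does not carry over to the true optimum.

\section{Conclusions}\label{sec_con}

At any fixed accuracy relative to installed capacity, every DC network can be dispatched by an NN of nearly linear size and polylogarithmic depth. This holds with exact line limits and at every level of uncertainty. With trainable scenario heads, the same architecture approaches the true optimum at a rate whose exponent is optimal for random-coefficient demand.

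Three limitations remain. First, our constants and powers of $1/\varepsilon$ are large, and we report no numerical experiments, so the results establish scaling rather than practical speed. Second, Theorems~\ref{thm_rt} and~\ref{thm_da} need no training, but Theorem~\ref{thm_gen} assumes that the heads minimize the empirical loss. We do not prove that this can be done efficiently. Third, ramping constraints and AC power flow are not covered.

\appendices

\section{}\label{app_basis}

\emph{Proof of Proposition~\ref{prop_basis}}: Let $\dist$ be the shortest-path metric with line lengths $\gamma_e$. Every $\bm\theta\in\Theta$ satisfies $|\theta_i-\theta_j|\le\dist(i,j)$ for all buses $i,j$. Put $\rho_k=2^k\gamma_{\min}$ for $0\le k\le\Lambda$. Note that $N\le2^\Lambda$ and that all distances are at most $\rho_\Lambda$.

\subsubsection{Partitions of unity}
For each $k$ we construct clusters $C$, each with a center $o(C)$ and a nonnegative weight function $p_C$ on the buses, such that:
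\begin{enumerate}
\item[(a)] $\sum_Cp_C(i)=1$, with at most $16\Lambda$ nonzero terms;
\item[(b)] $p_C(i)>0$ implies $\dist(i,o(C))\le24\Lambda\rho_k$;
\item[(c)] $\sum_C|p_C(i)-p_C(j)|\le16\dist(i,j)/\rho_k$.
\end{enumerate}
For $k=0$, use the indicators of single buses. For $k=\Lambda$, use one cluster with weight one and any center.

For $0<k<\Lambda$, write $\rho=\rho_k$. Draw independent exponential shifts $s_o$ with mean $4\rho$, one per bus. Assign bus $i$ to the center $o$ that maximizes $s_o-\dist(i,o)$. Comparison with the candidate $o=i$ shows that $\dist(i,o)\le s_o$.

Condition on the winner for bus $i$ and on all other shifts. By memorylessness, the winner leads by more than $2\rho$ with probability at least $e^{-1/2}>1/2$. In that event, every bus within distance $\rho$ of $i$ has the same center, and we call $i$ \emph{padded}.

Draw $t=16\Lambda$ such partitions independently at each scale. By Hoeffding's inequality, a given bus is padded in fewer than $t/4$ of them with probability at most $e^{-2\Lambda}$. A given shift exceeds $24\Lambda\rho$ with probability $e^{-6\Lambda}$. The probability that any of these failures occurs, at any scale, is at most
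\[
\Lambda2^\Lambda e^{-2\Lambda}+16\Lambda^22^\Lambda e^{-6\Lambda}<1/2.
\]
We redraw until none occurs.

For every cluster $C$ of every partition, define
\[
a_C(i)=\min\{\rho,\dist(i,C^c)\},\qquad p_C(i)=\frac{a_C(i)}{\sum_{C'}a_{C'}(i)},
\]
where $\dist(i,\emptyset)=\infty$ and the sum covers all $t$ partitions. The denominator is at least $t\rho/4$. Since $a_C$ vanishes outside $C$, properties (a) and (b) hold.

Each $a_C$ is $1$-Lipschitz, and each partition has at most two clusters meeting $\{i,j\}$. Hence $\sum_C|a_C(i)-a_C(j)|\le2t\dist(i,j)$. Property (c) follows from
\[
\Big\|\frac{\vv a}{\|\vv a\|_1}-\frac{\vv a'}{\|\vv a'\|_1}\Big\|_1\le\frac{2\|\vv a-\vv a'\|_1}{\|\vv a\|_1}.
\]
One run of Dijkstra's algorithm computes a partition. A second run, started from the lines that join different clusters, computes the distances to the cluster complements and identifies the padded buses. The expected total time is $\Ot(m)$.

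\subsubsection{The matrix}
For $0\le k<\Lambda$, take each cluster $C$ at scale $k$ and each $C'$ at scale $k+1$ whose weights are both positive at some bus. Give $\vv R$ the column
\[
R_{i,(C,C')}=72\Lambda\rho_k\,p_C(i)\,p_{C'}(i).
\]
By (a), each row has at most $\Lambda t^2$ nonzero entries.

For $\bm\theta\in\Theta$, set $y_{(C,C')}=(\theta_{o(C)}-\theta_{o(C')})/(72\Lambda\rho_k)$. By (b), the two centers are within distance $72\Lambda\rho_k$, so $|y_{(C,C')}|\le1$. By (a), scale $k$ contributes
\[
\sum_Cp_C(i)\theta_{o(C)}-\sum_{C'}p_{C'}(i)\theta_{o(C')}
\]
to $(\vv R\vv y)_i$. These terms telescope to $\theta_i$ minus the angle at the top center. This proves (i).

The $\ell_1$ distance between two product distributions is at most the sum of the distances between their factors. By (c), the rows of $\vv R$ at the two ends of line $e$ therefore differ in $\ell_1$ norm by at most
\[
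\sum_{k<\Lambda}72\Lambda\rho_k\Big(\frac{16}{\rho_k}+\frac{8}{\rho_k}\Big)\gamma_e=\kappa\gamma_e.
\]
This proves (ii).

\section{}\label{app_rt}

\emph{Proof of Theorem~\ref{thm_rt}}: We count the size, bound the growth of a potential, and then deduce feasibility and near-optimality.

\subsubsection{Size and depth}
A clip uses two ReLUs, and $\psi$ uses $V+1$. Each multiplication by $\vv A$, $\vv B$, $\vv R$, or a transpose can be given its own layer using $a=(a)_+-(-a)_+$. One iteration thus has depth $O(1)$ and size $O(mV+N\Lambda^3)$. We have $V=O(\Lambda+\log(1/\varepsilon))$ and $K=O(\Lambda^4V/\varepsilon^2)$. The bounds on size, depth, and construction time follow. Clearly $\vv 0\le\widehat{\bm\lambda}\le\bm\beta$.

\subsubsection{The potential}
Define
\begin{align*}
H_n(w)&=\max_{0\le\lambda\le\beta_n}\Big(\lambda w-\frac{\bar c_n\lambda^2}{2\eta\beta_n}\Big),\\
\Psi(v)&=\sum_{i=0}^V2^{i-1}(v-i)_+^2,\\
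\Phi&=\sum_nH_n(w_n)+\frac{\Gamma}{2m\eta}\sum_j\Psi(v_j).
\end{align*}
Initially $\Phi=0$. Fix an iteration $k$, let $\vv w,\vv v$ be the states at its start, and write $\bm\lambda,\bm\nu$ for $\bm\lambda^k,\bm\nu^k$. Proposition~\ref{prop_basis}(ii) and \eqref{eq_inj} give
\begin{equation}\label{eq_width}
\|\vv A\bm\theta^k\|_\infty\le\kappa,\qquad|\vv B\bm\theta^k|\le\kappa\bar{\vv c}.
\end{equation}

The function $H_n$ is convex, its derivative is $(\eta\beta_n/\bar c_n)$-Lipschitz, and $H_n'(w_n+z_n)=\lambda_n$. Convexity gives $H_n(w_n+z_n)\le H_n(w_n)+\lambda_nz_n$. Expanding next around $w_n+z_n$ and using \eqref{eq_width}, the first sum in $\Phi$ increases by at most
\begin{equation}\label{eq_inc1}
\bm\lambda\tr(\vv z+\vv B\bm\theta^k)+\frac{\eta\kappa^2\Gamma}{2}=\bm\lambda\tr(\vv z+\vv B\bm\theta^k)+\frac{\zeta\Gamma}{16}.
\end{equation}

For the second sum, note that $\Psi'=\psi$. The slope of $\psi$ on $(-\infty,v+1)$ is at most the sum of $2^i$ over $0\le i\le V$ with $i<v+1$. The terms $i=0,1$ contribute at most $3$. Every other term satisfies $2^i\le4\cdot2^{i-2}(v-(i-2))_+$. The slope is therefore at most $3+4\psi(v)$. For $|s|\le1$, it follows that
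\[
\Psi(v+s)\le\Psi(v)+s\psi(v)+\tfrac12s^2\big(3+4\psi(v)\big).
\]
Each $v_j$ moves by at most $2\kappa\eta\le1$. Hence the second part of $\Phi$ increases by at most
\begin{align}
&\bm\nu\tr(\vv A\bm\theta^k-\vv 1)+8\eta\kappa^2\,\bm\nu\tr\vv 1+6\eta\kappa^2\Gamma\notag\\
&\qquad=\bm\nu\tr\vv A\bm\theta^k-(1-\zeta)\bm\nu\tr\vv 1+\tfrac34\zeta\Gamma.\label{eq_inc2}
\end{align}

Now let $\vv a=\vv R\tr(\vv B\bm\lambda+\vv A\tr\bm\nu)$. Every real $a$ satisfies $-a\clip_{[-1,1]}(a/\tau)\le-|a|+\tau/4$, so
\[
\vv a\tr\vv y^k\le-\|\vv a\|_1+\zeta\Gamma/8.
\]
Let $\bm\theta\in\Theta$ attain $q(\bm\lambda)$, and represent $(1-\zeta)\bm\theta\in\Theta$ by Proposition~\ref{prop_basis}(i). The matrix $\vv B$ is symmetric, and both $\vv A$ and $\vv B$ annihilate $\vv 1$. Therefore
\begin{align}
&\bm\lambda\tr\vv B\bm\theta^k+\bm\nu\tr\vv A\bm\theta^k\notag\\
&\quad\le(1-\zeta)\big(q(\bm\lambda)+\bm\nu\tr\vv A\bm\theta\big)+\zeta\Gamma/8\notag\\
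&\quad\le q(\bm\lambda)+(1-\zeta)\bm\nu\tr\vv 1+\tfrac98\zeta\Gamma.\label{eq_br}
\end{align}
The last step uses $\bm\nu\ge\vv 0$ and $q(\bm\lambda)\ge-\Gamma$, which follows from \eqref{eq_inj}.

By \eqref{eq_inc1}--\eqref{eq_br}, iteration $k$ increases $\Phi$ by at most $(\bm\lambda^k)\tr\vv z+q(\bm\lambda^k)+2\zeta\Gamma$. Since $q$ is concave, the final potential satisfies
\begin{equation}\label{eq_pot}
\Phi/K\le\widehat{\bm\lambda}\tr\vv z+q(\widehat{\bm\lambda})+2\zeta\Gamma.
\end{equation}

\subsubsection{Feasibility and cost}
Let $\bar{\bm\theta}=\frac1K\sum_k\bm\theta^k$. The final states are $\vv w=K(\vv z+\vv B\bar{\bm\theta})$ and $\vv v=\eta K(\vv A\bar{\bm\theta}-\vv 1)$. We have
\[
H_n(w)\ge\beta_n(w)_+-\frac{\beta_n\bar c_n}{2\eta},\qquad\frac{V+1}\zeta\le\eta K\le\frac{V+2}\zeta.
\]
Substituting into \eqref{eq_pot} gives
\begin{align}
&\bm\beta\tr(\vv z+\vv B\bar{\bm\theta})_++\frac{\Gamma}{2m\eta K}\sum_j\Psi(v_j)\notag\\
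&\qquad\le\widehat{\bm\lambda}\tr\vv z+q(\widehat{\bm\lambda})+3\zeta\Gamma.\label{eq_final}
\end{align}
By \eqref{eq_width}, the first term is at least $\widehat{\bm\lambda}\tr(\vv z+\vv B\bar{\bm\theta})\ge\widehat{\bm\lambda}\tr\vv z-\kappa\Gamma$. Since $q\le0$, $\Psi\ge0$, and $3\zeta\le\kappa$, every $j$ satisfies
\[
\Psi(v_j)\le4m\kappa\eta K\le\frac{4m\kappa(V+2)}{\zeta}<2^{V-1}\le\Psi(V+1).
\]
As $\Psi$ is nondecreasing, $v_j<V+1$. Thus $\vv A\bar{\bm\theta}\le(1+\zeta)\vv 1$, which means $\widehat{\bm\theta}\in\Theta$.

Finally, $\bar{\bm\theta}-\widehat{\bm\theta}=\zeta\widehat{\bm\theta}$. By \eqref{eq_inj}, replacing $\bar{\bm\theta}$ with $\widehat{\bm\theta}$ changes the cost by at most $\zeta\Gamma$. Dropping the $\Psi$ terms from \eqref{eq_final} gives \eqref{eq_gap}, because $4\zeta=\varepsilon$.

\section{}\label{app_da}

\emph{Proof of Theorem~\ref{thm_da}}: The size and depth follow from Theorem~\ref{thm_rt}. Let $\vv u^\star$ minimize $J_{\mathcal D}$ over $\mathcal U$. Fix a bus with $\bar u_n>0$, and put $t=\bar u_n/(\beta_n\sqrt S)$. Clipping does not increase the distance to $u_n^\star$, and $|\alpha_n-\widehat\lambda^s_n|\le\beta_n$. Therefore
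\begin{align*}
&2t(\alpha_n-\widehat\lambda^s_n)(u^s_n-u_n^\star)\\
&\qquad\le(u^s_n-u_n^\star)^2-(u^{s+1}_n-u_n^\star)^2+t^2\beta_n^2.
\end{align*}
Summing over $s$ gives $\sum_s(\alpha_n-\widehat\lambda^s_n)(u^s_n-u^\star_n)\le\beta_n\bar u_n\sqrt S$. This also holds when $\bar u_n=0$. Summing over buses and using \eqref{eq_sub},
\[
\frac1S\sum_s\big[\ell(\vv u^s,\vv d^s)-\ell(\vv u^\star,\vv d^s)\big]\le\frac U{\sqrt S}+\varepsilon\Gamma.
\]
The decision $\vv u^s$ is independent of $\vv d^s$, so $\E\,\ell(\vv u^s,\vv d^s)=\E J_{\mathcal D}(\vv u^s)$. Taking expectations and using the convexity of $J_{\mathcal D}$ proves the bound. The last claim is the case $S=\lceil\varepsilon^{-2}\rceil$.

\section{}\label{app_gen}

\emph{Proof of Theorem~\ref{thm_gen}}: Fix $\pi$, draw $\vv G_1,\dots,\vv G_S$ independently from it, and let $\vv h$ be the resulting rule. For each $\vv x$, the inputs of $\vv F$ are independent samples from $\mathcal D_\pi(\vv x)$, so Theorem~\ref{thm_da} applies to that law. By the Lipschitz property of $Q$, the functions $J_{\mathcal D(\vv x)}$ and $J_{\mathcal D_\pi(\vv x)}$ differ uniformly by at most $\mathcal W(\mathcal D(\vv x),\mathcal D_\pi(\vv x))$.

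Integrating over $\vv x$ bounds the average of $\Delta L(\vv h)$ over the random heads. Some choice of heads does at least as well as this average. Taking the infimum over $\pi$ gives
\begin{equation}\label{eq_approx}
\min_{\vv h\in\mathcal H}\Delta L(\vv h)\le2\mu+U/\sqrt S+\varepsilon\Gamma.
\end{equation}

The centered loss $\ell(\vv h(\vv x),\vv d)-\ell(\vv 0,\vv d)$ lies in the interval $[-(\bm\beta-\bm\alpha)\tr\bar{\vv u},\bm\alpha\tr\bar{\vv u}]$, which has length $U$. Centering does not change the empirical minimizer. Apply Hoeffding's inequality and a union bound over at most $|\mathcal G|^S$ rules. With probability at least $1-\delta$, all centered empirical means are within
\[
U\sqrt{\ln(2|\mathcal G|^S/\delta)/(2M)}
\]
of their expectations. Then $L(\widehat{\vv h})$ exceeds $\min_{\mathcal H}L$ by at most twice this quantity. Adding \eqref{eq_approx} proves the theorem.

\emph{Proof of Corollary~\ref{cor_lin}}: Round each entry of $\vv W$ to the nearest allowed value, and let $\pi$ be the law of the rounded matrix $\vv W'$. Since $(|w|-a)_+\le w^2/(4a)$ for $a>0$,
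\[
\E|W_{nk}-W'_{nk}|\le\frac{\sigma}{2M}+\frac{\sigma^2}{4M\sigma}\le\frac\sigma M.
\]
Independence from $\vv x$ gives $\mu\le\sigma X\|\bm\beta\|_1/M$. Also $\ln|\mathcal G|=P$. If $M\ge P$, then $\sqrt{M/P}\le S\le2\sqrt{M/P}$, and Theorem~\ref{thm_gen} gives the claim. If $M<P$, the claim holds because every rule has excess cost at most $U$.

\section{}\label{app_case}

\emph{Proof of Proposition~\ref{prop_ring}}: Divide the ring into $n=N/3$ consecutive blocks of three buses. The first bus of each block is a generator with $\bar u=2$, and the other buses have $\bar u=0$. A block of type A has demand $2$ at its second bus. A block of type B has demand $2$ at its third bus. All other demands are zero. The three profiles are AA, AB, and BA, where the letters give the block type in each half of the ring.

Orient all lines along the ring. A flow vector comes from angles in $\Theta$ exactly when its entries lie in $[-1,1]$ and sum to zero. Write $(f_1,f_2,f_3)$ for the flows leaving the three buses of a block, and $u_k$ for the purchase in block $k$.

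Under AB or BA, use flows $(1,-1,-1)$ in type A and $(1,1,-1)$ in type B. They sum to zero and serve all demand with $u_k=2$, at cost $2n$. Applying \eqref{eq_weak} with $\bm\lambda=\bm\beta$ shows that any decision has excess cost at least $\sum_k(2-u_k)$. Every term of this sum is nonnegative.

Under AA, the flows $(1,-\frac12,-\frac12)$ with $u_k=\frac32$ cost $\frac52n$. Take prices $(0,2,1)$ in every block. Since the flows sum to zero,
\[
\bm\lambda\tr\vv B\bm\theta=\sum_{\text{blocks}}(-2f_1+f_2+f_3)=-3\sum_{\text{blocks}}f_1\ge-3n.
\]
Thus \eqref{eq_weak} gives $Q\ge4n-3n=n$. Any decision therefore has excess cost at least $\sum_k(u_k-\frac32)$.

Now fix a $T$-local rule. Let $u_k$ be its decision under AA. Let $u'_k$ be its decision under the mixed profile in which block $k$ has type A. The three excess costs sum to at least
\[
\sum_k\big[(u_k-\tfrac32)+(2-u'_k)\big].
\]
At most $4(T/3+1)$ generators lie within $T$ hops of the other half, and their brackets are at least $-\frac32$. Every other generator has $u_k=u'_k$, so its bracket equals $\frac12$. The sum is at least $N/6-8(T/3+1)\ge N/12$. The mean excess cost is thus at least $N/36$. Finally, $\Gamma=4N$, and the mean optimal cost is at most $(\frac52+2+2)n/3=13N/18$.

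\emph{Proof of Proposition~\ref{prop_hard}}: We reduce from the P-complete monotone circuit value problem \cite{goldschlager}. Encoding gates by minima and averages follows \cite{papadimitriou}. Note that $Q(\vv 0,\vv d)=0$ exactly when some $\bm\theta\in\Theta$ satisfies $\vv d+\vv B\bm\theta\le\vv 0$.

Create a reference bus $o$ and one bus for each input and gate. Give each of these buses the demand $-\bar c_n$, computed in the final network, so that its constraint always holds. To impose
\begin{equation}\label{eq_gate}
\theta_z\le(\theta_a+\theta_b)/2+t
\end{equation}
among these buses, add a bus $g$ with demand $3-2t$. Join it to $z$ by a line of rating $1$, and to $a$ and $b$ by lines of rating $2$. The case $a=b$ is allowed. The constraint at $g$ reads
\[
3-2t+3\theta_g\le\theta_z+\theta_a+\theta_b.
\]
Together with $\theta_g\ge\theta_z-1$, it implies \eqref{eq_gate}. Conversely, if \eqref{eq_gate} holds with $\theta_z,\theta_a,\theta_b\in[0,1]$, then $\theta_g=\theta_z-1$ satisfies this constraint and the three ratings.

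For an input with value $t\in\{0,1\}$, impose $\theta_z\le\theta_o+t$. For an AND gate, impose $\theta_z\le\theta_a$ and $\theta_z\le\theta_b$. For an OR gate, impose $\theta_z\le(\theta_a+\theta_b)/2$. If there are $n$ gates, also impose $\theta_o\le\theta_{\rm out}-2^{-n}$. Normalize $\theta_o=0$.

By induction, every false gate has angle at most $0$, so a false output makes the system infeasible. If the output is true, assign inputs their values, AND gates the minimum, and OR gates the average. These angles lie in $[0,1]$, and true gates receive at least $2^{-n}$. The system is then feasible. The construction takes logarithmic space.

\emph{Proof of Proposition~\ref{prop_lower}}: Let $n$ be the least odd integer with $4^n\ge32M$, so that $4^n<512M$. The features are a uniform $\vv x\in\{0,1\}^n$ and a constant coordinate, so $p=n+1$.

Fix signs $\xi_{\vv a}\in\{\pm1\}$ for $\vv a\in\{0,1\}^n$. Independently of $\vv x$, draw $(\vv a,t,s)\in\{0,1\}^n\times\{1,\dots,n\}\times\{\pm1\}$ with probability $(1+s(-1)^t\xi_{\vv a})/(2n2^n)$. Set
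\[
d=\begin{cases}\vv a\tr\vv x-t+1,&s=1,\\ t-\vv a\tr\vv x,&s=-1.\end{cases}
\]
This model satisfies \textbf{A2}. Denote the law of $(\vv x,d)$ by $P_\xi$, and let $P_0$ be the law obtained from a uniform $(\vv a,t,s)$.

Put $e_t=2\cdot1\{\vv a\tr\vv x\ge t\}-1$ and $\chi_{\vv a}(\vv x)=(-1)^{\vv a\tr\vv x}$. Since $d$ is an integer, $\ell(u,d)=2(d)_+-u\,s\,e_t$ for $u\in[0,1]$. Since $n$ is odd, $\sum_{t=1}^n(-1)^te_t=\chi_{\vv a}(\vv x)$. Hence
\[
\E[s\,e_t\mid\vv x]=\frac{Z(\vv x)}{n2^n},\qquad Z(\vv x):=\sum_{\vv a}\xi_{\vv a}\chi_{\vv a}(\vv x).
\]
For a rule $h$, let $\varphi_{\vv a}=\E_{\vv x}[(2h-1)\chi_{\vv a}]$. Parseval's identity gives $\|\bm\varphi\|_2\le1$, and
\begin{equation}\label{eq_lb}
\Delta L(h)=\frac{\E_{\vv x}|Z(\vv x)|-\bm\xi\tr\bm\varphi}{2n2^n}.
\end{equation}

Now draw $\bm\xi$ uniformly. For each $\vv x$, the variable $Z$ is a sum of $2^n$ independent signs. H\"older's inequality gives
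\[
\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}\ge2^{n/2}/\sqrt3.
\]

Next we bound the information in the training set. The demand takes at most $2n$ values. For each value $v$,
\[
P_\xi(v|\vv x)-P_0(v|\vv x)=2^{-n}\sum_{\vv a}\xi_{\vv a}r_{\vv a}(v,\vv x),
\]
where $|r_{\vv a}(v,\vv x)|\le P_0(v|\vv x,\vv a)\le1/n$. The mean square of this difference over $\bm\xi$ is at most $2^{-n}P_0(v|\vv x)/n$. The mean chi-square divergence of $P_\xi$ from $P_0$ is therefore at most $2\cdot2^{-n}$. The mutual information between $\bm\xi$ and the training set then satisfies
\[
I\le M\,\E_\xi\mathrm{KL}(P_\xi\|P_0)\le2M2^{-n}\le2^n/16.
\]

We use \cite[Lemma 1]{xu}: if a function of two random variables is $1$-sub-Gaussian under the product of their marginals, then its means under the joint and product laws differ by at most $\sqrt{2I}$, where $I$ is their mutual information. For fixed $\bm\varphi$, the variable $\bm\xi\tr\bm\varphi$ is centered and $1$-sub-Gaussian. By data processing, every learned rule therefore has $\E\,\bm\xi\tr\bm\varphi\le2^{n/2}/\sqrt8$. Since $1/\sqrt3-1/\sqrt8>1/5$, \eqref{eq_lb} gives
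\[
\E\,\Delta L(\widehat h)\ge\frac{2^{-n/2}}{10n}\ge\frac{M^{-1/4}}{50p}.
\]
Some fixed $\bm\xi$ attains at least this average.

\end{document}
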